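\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Sharp Uniqueness Condition for Many-server Fluid Models\\ with Time-varying Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long and Zhang proved that the fluid model of the $G_t/GI/n+GI$ queue, with a continuous service and a Lipschitz patience distribution, has a unique solution however irregular the arrival rate is. We ask how far this extends when the service time distribution depends on the time at which service begins. For H\"older or better moduli of continuity in that time, we give an integral test that guarantees uniqueness. The test is sharp for a class of one-parameter families that includes the exponential and lognormal scale families. For exponential service times whose rate is fixed at the start of service, the modulus $h\log^2(1/h)$ suffices and $h\log^{2+\delta}(1/h)$ does not, for any $\delta>0$. Whenever the test fails for a family in the class, we construct a model with two solutions on a short interval, one underloaded and one overloaded. The $n$-server queue with Poisson arrivals follows each of them with probability tending to $1/2$.
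\end{abstract}

\emph{Key words: many-server queue, fluid model, time-varying service, non-uniqueness, random fluid limit}

\section{Introduction}

Since the work of Whitt \cite{Whitt}, fluid models have been the standard first-order description of many-server queues with abandonment. Their use rests on two facts: the model has exactly one solution, and a large queue stays close to it. Earlier work on these facts falls into two groups, according to whether service changes with time.

In the first group the service time distribution is fixed. Models tracking elapsed times are treated in \cite{KaspiRamanan,KangRamanan,Zuniga,Kang,LiuWhitt2012}, a model tracking residual times is treated in \cite{Zhang}, and the formulations are compared in \cite{KangPang}. Long and Zhang \cite{LongZhang} reduce both types to one convolution equation. They prove that it has a unique solution for a time-varying arrival rate, assuming a continuous service time distribution with finite mean and a Lipschitz patience time distribution. They need neither smooth data nor an assumption on how overloaded and underloaded periods alternate.

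In the second group service does change. The models in \cite{MMR,LiuWhitt2011,Puhalskii} have a Markovian service rate $\mu(t)$, and the model in \cite{Biswas} has general service requirements processed at a state-dependent speed. In each case a change of speed affects all customers in service alike, so it amounts to a change of the service clock. General time-dependent service distributions are studied in \cite{PangZhou} for infinitely many servers, where the fluid model is an explicit formula. We know of no earlier uniqueness criterion or counterexample for such distributions when capacity is finite.

This paper considers the $G_t/GI_t/n+GI$ queue. It has $n$ identical servers working first-come-first-served (FCFS), and a customer who starts service at time $s$ draws a service time from a distribution $G_s$. Waiting customers abandon when their i.i.d.\ patience times expire. We study two questions.
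\begin{enumerate}
\item How irregular can $s\mapsto G_s$ be before the uniqueness theorem of \cite{LongZhang} fails?
\item When it fails, does the queue still have a deterministic limit?
\end{enumerate}

Section~\ref{sec:model} answers the first question with an integral test on the modulus of continuity $m$ of $s\mapsto G_s$. Take for instance $G_s$ exponential with rate $\mu(s)\in[1,2]$, a Lipschitz patience distribution, and $m(h)=O(h^\beta)$ for some $\beta>0$. Then uniqueness holds for all $\mu$ with modulus $m$, all arrival rates and all initial states if and only if
\[
  \int_0^1\frac{dh}{\sqrt{h\,m(h)}}=\infty .
\]
In particular, H\"older continuity of every order below one is not enough, even without abandonment. Both directions are proved in Section~\ref{sec:ineq}. Section~\ref{sec:stoch} answers the second question for our examples: with Poisson arrivals, the limit is a fair coin toss between two fluid solutions.

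The mechanism is simple. Suppose that arrivals peak at the moments when short service times are handed out. Without a queue, customers start at once, benefit from this timing, and the servers keep up. With a queue, entry is paced by service completions, the benefit is lost, and the queue persists. Each regime thus sustains itself. If the oscillations accumulate at time zero, both regimes can start from the same state.

Several tools are borrowed. The test is of the Osgood type known for Volterra equations $u=\Gamma*m(u)$. For power kernels it is the condition of Gripenberg \cite{Gripenberg} and Mydlarczyk \cite{Myd91}, and other kernels are treated in \cite{Myd96,Myd01}. Our contribution is that such a test governs the queue. Smoothing a rough coefficient to prove well-posedness, and making it oscillate to disprove it, goes back to work on wave equations \cite{CDS}. Selection among solutions by small noise is studied for differential equations in \cite{BaficoBaldi}, and random fluid limits are known for polling systems \cite{Foss}.

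\section{The Fluid Model with Time-varying Service Times}
\label{sec:model}

We work on an interval $[0,T]$. Write $a^+$ and $a^-$ for the positive and negative parts of $a$, $F^c=1-F$, and $\|U\|_t=\sup_{s\le t}|U(s)|$. We mostly follow the notation of \cite{LongZhang}, without the bars.

The arrival rate $\lambda\ge0$ is integrable on $[-\omega_0,T]$, where $\omega_0\ge 0$ is the initial waiting time, and $E(t)=\int_0^t\lambda(s)ds$. The patience time distribution is $F$. The initial residual service times form an atomless measure $\cZ_0$ on $(0,\infty)$ with mass $Z(0)\le1$. The initial queue is $Q(0)=\int_0^{\omega_0}F^c(x)\lambda(-x)dx$, and $Q(0)(1-Z(0))=0$. The following assumption is in force throughout.

\begin{assumption}
\label{as:basic}
$F$ is Lipschitz with constant $L_F$ and density $f$, and $F(0)=0$. The case $F\equiv0$ of no abandonment is allowed. The distribution functions $G_s(x)$ are jointly continuous in $(s,x)$ and vanish for $x\le0$.
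\end{assumption}

For $0\le x\le t+\omega_0$ put
\[
  F_t(x)=\int_0^xf(s)\lambda(t-s)ds,\qquad F_{d,t}(x)=\int_0^xF^c(s)\lambda(t-s)ds .
\]
These are the abandonment rate and the queue content at time $t$ when the head of the line has waited $x$. As in \cite{LongZhang}, define $H_t$ by $H_t(F_{d,t}(x))=\lambda(t)-F_t(x)$, and keep it constant beyond the range of $F_{d,t}$. Since $F_t$ is constant on any interval where $F_{d,t}$ is, $H_t$ is well defined, continuous and non-increasing. Moreover,
\begin{equation}
\label{eq:H}
  H_t(0)=\lambda(t),\qquad 0\le\lambda(t)-H_t(v)\le L_F\int_{-\omega_0}^T\lambda(s)ds .
\end{equation}

\begin{definition}[Fluid solution]
\label{def:fluid}
A fluid solution is a continuous function $X$ with $X(0)=Q(0)+Z(0)$ such that, with $Q=(X-1)^+$ and $Z=X\wedge1$, the entry process
\[
  A(t)=Q(0)-Q(t)+\int_0^tH_s(Q(s))ds
\]
is non-decreasing and
\begin{equation}
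\label{eq:Z}
  Z(t)=\cZ_0((t,\infty))+\int_0^tG_s^c(t-s)dA(s).
\end{equation}
\end{definition}

If $G_s\equiv G$, integration by parts turns \eqref{eq:Z} into the key equation of \cite{LongZhang}, and the monotonicity of $A$ is their Lemma~A.1. The measure-valued states are recovered from $X$ as in that paper. For example, the fluid in service at time $t$ with residual time above $x$ is $\cZ_0((x+t,\infty))+\int_0^tG^c_s(x+t-s)dA(s)$.

\subsection{Properties and Analysis}

\paragraph{Preliminary analysis.}
For $U$ of bounded variation, let
\[
  \cG U(t)=\int_0^tG_s(t-s)dU(s),\qquad K_0(t)=1-\cZ_0((t,\infty)).
\]
Given a fluid solution, put $W=A+Q$ and $K=A+1-Z$. Thus $W$ is the input net of abandonment, and $K$ is the capacity that has become available. Then
\begin{gather}
\label{eq:W}
  W(t)=Q(0)+\int_0^tH_s\big((W(s)-K(s))^+\big)ds,\\
\label{eq:K}
  K=K_0+\cG A,\qquad A=W\wedge K,\qquad X=1+W-K .
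\end{gather}
Conversely, continuous functions satisfying \eqref{eq:W}--\eqref{eq:K} with $A$ non-decreasing give a fluid solution. By Lemma~\ref{lem:Phi}, equation \eqref{eq:W} determines $W$ from $K$, and the map $\Phi(K)=W\wedge K$ is non-expansive. Fluid solutions therefore correspond one-to-one to non-decreasing fixed points $A=\Phi(K_0+\cG A)$. The difference $U$ of two fixed points satisfies the \emph{key inequality}
\begin{equation}
\label{eq:key}
  \|U\|_t\le\|\cG U\|_t,\qquad 0\le t\le T .
\end{equation}
When $G_s\equiv G$, the operator $\cG$ is a contraction in the uniform norm on short intervals. When $G_s$ varies, it need not even be bounded in that norm.

\paragraph{The integral test.}
A \emph{modulus} is a continuous non-decreasing function $m:[0,\infty)\to[0,1]$ that vanishes exactly at $0$ and has $m(h)/h$ non-increasing. It is then subadditive. A function $p$ \emph{has modulus} $m$ if $|p(s)-p(s')|\le m(|s-s'|)$. An \emph{envelope} is a non-decreasing function $\Gamma:(0,\infty)\to(0,1]$. With $\hat\Gamma(z)=\int_0^\infty e^{-zx}\Gamma(x)dx$, define $z(h)>0$ and $I(m,\Gamma)$ by
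\begin{equation}
\label{eq:test}
  \frac{m(h)}{h}\,\hat\Gamma(z(h))=1,\qquad I(m,\Gamma)=\int_0^1\frac{dh}{h\,z(h)} .
\end{equation}
The function $z(\cdot)$ is continuous and non-increasing. Since $z\hat\Gamma(z)=\int_0^\infty e^{-v}\Gamma(v/z)dv$ is non-increasing in $z$ and at most one,
\begin{equation}
\label{eq:scaling}
  \hat\Gamma(cz)\le\hat\Gamma(z)/c\quad(c\ge1),\qquad h\,z(h)\le m(h).
\end{equation}

\begin{theorem}[Existence and uniqueness]
\label{thm:unique}
Under Assumption~\ref{as:basic}, a fluid solution exists. It is unique if
\begin{equation}
\label{eq:mod}
  |G_s(x)-G_{s'}(x)|\le C\,m(|s-s'|)\,\Gamma(Cx),\qquad s,s'\in[0,T],\quad 0<x\le x_0,
\end{equation}
for some $C,x_0>0$, an envelope $\Gamma$, and a modulus $m$ with $I(m,\Gamma)=\infty$ and $m(h)=O(h^\beta)$ for some $\beta>0$.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the closed convex set of continuous non-decreasing $A$ with $A(0)=0$ and $A(T)\le Q(0)+E(T)$. The kernel $G_s(t-s)$ is continuous on $[0,T]^2$ and non-decreasing in $t$. Hence $\cG$ maps $\mathcal A$ into a bounded equicontinuous set of non-decreasing functions. It is continuous on $\mathcal A$, because uniform convergence of $A$ implies weak convergence of $dA$. By Lemma~\ref{lem:Phi}, $A\mapsto\Phi(K_0+\cG A)$ maps $\mathcal A$ continuously into a compact subset of $\mathcal A$. Schauder's theorem gives a fixed point. Uniqueness follows from \eqref{eq:key} and Proposition~\ref{pro:zero}.
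\end{proof}

\paragraph{Sharpness of the test.}
We show that the test cannot be weakened even inside a prescribed family of distributions, by taking $G_s=G^{p(s)}$.

\begin{assumption}
\label{as:family}
The distribution functions $G^p(x)$, $p\in[0,1]$, are jointly continuous and have densities $g^p$ on $(0,\infty)$. There are $C,x_0>0$ and an envelope $\Gamma$ such that, for $0<x\le x_0$ and $p,p'\in[0,1]$,
\begin{enumerate}
\item[(a)] $G^p(x)-G^0(x)\ge p\,\Gamma(x)$ and $|G^p(x)-G^{p'}(x)|\le C|p-p'|\,\Gamma(Cx)$;
\item[(b)] $|g^p(x)-g^0(x)|\le Cp$, and $g^0$ has bounded variation on $(0,x_0]$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Non-uniqueness]
\label{thm:two}
Let Assumption~\ref{as:family} hold, let $F$ be as in Assumption~\ref{as:basic}, and let $m$ be a modulus with $I(m,\Gamma)<\infty$. Then there are $T>0$, a function $p:[0,T]\to[0,1]$ with modulus $m$, an arrival rate bounded above and away from zero, and an initial state with $\omega_0=0$ and $Z(0)=1$, such that the model with $G_s=G^{p(s)}$ has two solutions satisfying
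\[
  X_-(t)<1<X_+(t)\qquad\text{for all }t\in(0,T].
\]
Either one of the following can be prescribed:
\begin{enumerate}
\item[(i)] $\cZ_0$, as any probability measure with a density bounded above and away from zero near the origin, such as the equilibrium distribution of $G^0$ when its mean is finite;
\item[(ii)] the arrival rate, as any positive constant.
\end{enumerate}
\end{theorem}

Neither solution changes regime on $(0,T]$. So an assumption of finitely many alternations, as made in \cite{LiuWhitt2012}, would not restore uniqueness. The two theorems together give the following.

\begin{corollary}
\label{cor:iff}
Let Assumption~\ref{as:family} hold, fix $F$ as in Assumption~\ref{as:basic}, and let $m$ be a modulus with $m(h)=O(h^\beta)$ for some $\beta>0$. The fluid solution with $G_s=G^{p(s)}$ is unique for every horizon, arrival rate, initial state and $p$ with modulus $m$ if and only if $I(m,\Gamma)=\infty$.
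\end{corollary}

The corollary concerns the whole class with modulus $m$. It does not say that every rough $p$ causes non-uniqueness.

\paragraph{Special cases.}
For $m(h)=h\wedge1$ and $\Gamma\equiv1$ we have $I(m,\Gamma)=\infty$. Theorem~\ref{thm:unique} thus covers $G_s\equiv G$. It also covers the Markovian case $G_s^c(x)=\exp(-\int_s^{s+x}\mu(r)dr)$ with $\mu$ bounded and measurable.

Now consider a scale family $G^p(x)=G((1+p)x)$, in which a customer starting at time $s$ is served at speed $1+p(s)$ throughout. If $g$ is the density of $G$, then $\partial_pG^p(x)=xg((1+p)x)$. In the two cases below, $g$ is monotone near zero and $g(x)$ and $xg'(x)$ are bounded there, which gives Assumption~\ref{as:family}(b).

If $G$ is gamma or Weibull with shape $\kappa\ge1$, then (a) holds with $\Gamma(x)=cx^\kappa\wedge1$ for a small $c>0$. Hence $z(h)$ is comparable to $(m(h)/h)^{1/(\kappa+1)}$, and the test reads
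\[
  \int_0^1\Big(\frac{h}{m(h)}\Big)^{1/(\kappa+1)}\frac{dh}{h}=\infty .
\]
A modulus equal to $h\log^\gamma(1/h)$ near zero passes exactly when $\gamma\le\kappa+1$. The exponential case is $\kappa=1$.

If $G$ is lognormal with log-variance $\varsigma^2$, then (a) holds with $\Gamma(x)=xg(x)/2$ near zero. The bounds $\Gamma(1/z)/e\le z\hat\Gamma(z)\le\Gamma(x)+e^{-zx}$ with $x=(\log z)^3/z$ give $\log\hat\Gamma(z)\sim-(\log z)^2/(2\varsigma^2)$. So a modulus equal to $h\exp\{\gamma(\log\log(1/h))^2\}$ near zero passes if $2\gamma\varsigma^2<1$ and fails if $2\gamma\varsigma^2>1$.

\section{The One-dimensional Inequality}
\label{sec:ineq}

This section determines when \eqref{eq:key} has a non-zero solution, and turns such a solution into two fluid solutions. The auxiliary Lemmas~\ref{lem:Phi}--\ref{lem:reduce} are in the appendix.

\begin{proposition}
\label{pro:zero}
Under the uniqueness conditions of Theorem~\ref{thm:unique}, a continuous function $U$ of bounded variation satisfying \eqref{eq:key} is identically zero.
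\end{proposition}

\begin{proof}
Note that $U(0)=0$. If $U=0$ on $[0,t_0]$, then $U(t_0+\cdot)$ satisfies the same hypotheses with $G_{t_0+s}$ in place of $G_s$. So it suffices to show that $U$ vanishes near zero. Put $G_s=G_T$ for $s>T$. Choose $0<b\le x_0\wedge T$ with $G_s(b)\le1/4$ for all $s$, and let $V$ be the total variation of $U$.

\noindent\textbf{Step 1.} Let $t\le b$ and $h,\eta,\zeta>0$. We claim that if $|U(s)|\le\eta e^{-\zeta(t-s)}$ on $[0,t]$, then
\begin{equation}
\label{eq:estimate}
  |\cG U(t)|\le CVm(h)+\frac\eta4+2\eta\,\frac{m(h)}{h}\,\hat\Gamma(\zeta/C).
\end{equation}
Let $\phi(s)=h^{-1}\int_s^{s+h}G_r(t-s)dr$. This function is continuous, $0\le\phi\le1/4$ and $\phi(t)=0$. By \eqref{eq:mod}, replacing $G_s(t-s)$ by $\phi(s)$ in $\cG U(t)$ costs at most $CVm(h)$. For $s<s'\le t$, the monotonicity of $G_r$ and $\Gamma$ gives
\[
  \phi(s')-\phi(s)\le\frac1h\int_s^{s'}\big[G_{r+h}(t-s')-G_r(t-s')\big]dr
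  \le\frac{m(h)}h\int_s^{s'}C\,\Gamma(C(t-r))dr .
\]
Hence $\phi$ has bounded variation, and
\[
  |d\phi|=-d\phi+2(d\phi)^+\le-d\phi+2\frac{m(h)}hC\,\Gamma(C(t-s))ds .
\]
Integration by parts yields $|\int_0^t\phi\,dU|\le\eta\int_0^te^{-\zeta(t-s)}|d\phi(s)|$, and also
\[
  -\int_0^te^{-\zeta(t-s)}d\phi(s)=\phi(0)e^{-\zeta t}+\int_0^t\phi(s)\zeta e^{-\zeta(t-s)}ds\le\frac14 .
\]
These bounds prove \eqref{eq:estimate}.

\noindent\textbf{Step 2.} Choose $\eta_0>0$ such that $CVm(\eta^{2/\beta})\le\eta/4$ for $\eta\le\eta_0$, and put $\zeta(\eta)=8Cz(\eta^{2/\beta})$. Let $u$ solve $u'=u\zeta(u)$ with $u(0)=u_0>0$. Since $I(m,\Gamma)=\infty$, we have $\int_{0+}d\eta/(\eta\zeta(\eta))=\infty$, so $u(b)\to0$ as $u_0\to0$. Take $u_0$ with $u(b)\le\eta_0$.

Suppose that the continuous function $|\cG U|$ first reaches $u$ at a time $t\le b$, and let $\eta=u(t)$. By \eqref{eq:key}, and because $\zeta$ is non-increasing,
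\[
  |U(s)|\le u(s)\le\eta e^{-\zeta(\eta)(t-s)},\qquad s\le t .
\]
Apply \eqref{eq:estimate} with $h=\eta^{2/\beta}$. Its last term is at most $\eta/4$ by \eqref{eq:test} and \eqref{eq:scaling}. We obtain $\eta\le3\eta/4$, a contradiction. Thus $\|U\|_b\le\|\cG U\|_b\le u(b)$, and letting $u_0\to0$ finishes the proof.
\end{proof}

When $I(m,\Gamma)<\infty$, Lemma~\ref{lem:profile} provides $T_0>0$ and a continuous function $y$ with $y(0)=0$ such that, on $(0,T_0]$,
\begin{equation}
\label{eq:profile}
  0<y'\le\frac1{128},\qquad\int_0^t\Gamma(t-s)\,m(y(s))ds\ge64\,y(t).
\end{equation}
We take $T_0\le x_0$.

\begin{proposition}
\label{pro:osc}
Under the conditions of Theorem~\ref{thm:two}, there are a function $p$ with modulus $m$ and a Lipschitz function $Y$ on $[0,T_0]$ such that, with $G_s=G^{p(s)}$,
\begin{equation}
\label{eq:Y}
  0\le p\le m(y),\qquad y\le Y\le3y,\qquad|Y'|\le2,\qquad\cG Y\ge Y+y .
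\end{equation}
\end{proposition}

\begin{proof}
Let $\theta(s)=-\int_s^{T_0}dr/y(r)$. Since $y(r)\le r$, this tends to $-\infty$ as $s\to0$. Put $p(0)=Y(0)=0$ and
\[
  p=\tfrac12\,m(y)\,(\cos\theta)^+,\qquad Y=y\,(2+\sin\theta).
\]
Then $Y'=\cos\theta+y'(2+\sin\theta)$, so $Y'\ge\cos\theta$ and the first three claims in \eqref{eq:Y} hold. For $s,h>0$,
\[
  2|p(s+h)-p(s)|\le m(y(s+h))-m(y(s))+m(y(s))\min\{1,h/y(s)\}\le2m(h).
\]
Here we used subadditivity and the monotonicity of $m(h)$ and $m(h)/h$. As $p$ is continuous at zero, it has modulus $m$.

It remains to bound $\cG Y$. First, $\int_0^tG^0(t-s)dY(s)=\int_0^tY(t-x)dG^0(x)\ge0$. Next, $G^{p(s)}-G^0$ vanishes unless $\cos\theta(s)>0$, and then $Y'(s)\ge\cos\theta(s)>0$. Write $\chi=(\cos^+)^2$. Assumption~\ref{as:family}(a) and the substitution $ds=y\,d\theta$ give
\[
  \cG Y(t)\ge\frac12\int_0^t\Gamma(t-s)m(y(s))\chi(\theta(s))ds
  =\frac12\int_{-\infty}^{\theta(t)}\psi(\theta)\chi(\theta)d\theta,
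\]
where $\psi(\theta(s))=\Gamma(t-s)m(y(s))y(s)$.

We have $d\log y/d\theta=y'\le1/128$. So lowering $\theta$ by $\vartheta\in[0,2\pi]$ multiplies each of $y$ and $m(y)$ by at least $e^{-\pi/64}$, and it does not decrease $\Gamma(t-s)$. Hence $\psi(\theta-\vartheta)\ge\psi(\theta)/2$, and
\[
  \int_{-\infty}^{\theta(t)}\psi\chi\,d\theta
  \ge\int_{-\infty}^{\theta(t)}\psi(\theta-\vartheta)\chi(\theta-\vartheta)d\theta
  \ge\frac12\int_{-\infty}^{\theta(t)}\psi(\theta)\chi(\theta-\vartheta)d\theta .
\]
Average over $\vartheta$. The mean of $\chi$ is $1/4$, so \eqref{eq:profile} gives
\[
  \cG Y(t)\ge\frac1{16}\int_0^t\Gamma(t-s)m(y(s))ds\ge4y(t)\ge Y(t)+y(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $p$ and $Y$ from Proposition~\ref{pro:osc} and write $g_s=g^{p(s)}$. By Assumption~\ref{as:family}(b), these densities are bounded on $(0,x_0]$ by a constant $\bar g$. Choose $T\le T_0$ with
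\begin{equation}
\label{eq:T}
  \bar gT\le1/6,\qquad L_FT\le1/16 .
\end{equation}
We first find $\epsilon>0$ and functions $d_0,k,\lambda$, bounded above and away from zero on $[0,T]$, such that $d_0$ is the density of $\cZ_0$ and
\begin{equation}
\label{eq:k}
  k(t)=d_0(t)+\int_0^tg_s(t-s)k(s)ds,\qquad\lambda=k+\epsilon Y'.
\end{equation}

In case (i), decrease $T$ so that $c_1\le d_0\le c_2$ on $[0,T]$ with $c_1>0$. By \eqref{eq:T}, iteration solves the first equation with $c_1\le k\le2c_2$. Take $\epsilon=c_1/4$, and let the second equation define $\lambda$.

In case (ii), take $\epsilon=\lambda/4$ and $k=\lambda-\epsilon Y'\in[\lambda/2,3\lambda/2]$. The first equation then defines $d_0\in[\lambda/4,3\lambda/2]$ on $[0,T]$.

In both cases, decrease $T$ so that $\int_0^Td_0\le1/2$. In case (ii), extend $d_0$ to a probability density. With $K_*(t)=\int_0^tk(s)ds$, integrating \eqref{eq:k} gives
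\[
  K_*=K_0+\cG K_*,\qquad E=K_*+\epsilon Y .
\]

\noindent\textbf{The underloaded solution.} Let $X_-=1+\epsilon(Y-\cG Y)$. By \eqref{eq:Y}, $X_-\le1-\epsilon y$. So $Q=0$ and $A=E$ in Definition~\ref{def:fluid}. The right-hand side of \eqref{eq:Z} is $1-K_0+E-\cG E=X_-$, as required.

\noindent\textbf{The overloaded solution.} Let $W$ solve \eqref{eq:W} with $K=K_*$, and put $q=W-K_*$. Then
\[
  q(t)=\epsilon Y(t)-\int_0^t\big[\lambda(s)-H_s(q(s)^+)\big]ds .
\]
On $[0,T]$ we have $F^c\ge1/2$, so $f\le2L_FF^c$ and $0\le\lambda(s)-H_s(v)\le2L_Fv$. This gives first $q\le3\epsilon y$. Since $y$ increases, it then gives $q\ge\epsilon y(1-6L_FT)\ge\epsilon y/2$. Therefore $A=W\wedge K_*=K_*$ satisfies \eqref{eq:K}, and $X_+=1+q$ is a fluid solution.
\end{proof}

We record for later use that $X_-$ is the only solution with $X\le1$ on $[0,T]$, since such a solution has $A=E$. Likewise, $X_+$ is the only solution with $X\ge1$. Indeed, such a solution has $A=K=K_0+\cG A$. By \eqref{eq:T}, $\cG$ contracts total variation by the factor $1/6$, so $A=K_*$.

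\section{The Stochastic System}
\label{sec:stoch}

We now show that the test also decides whether the law of large numbers holds. The $n$th system has $n$ servers, Poisson arrivals with rate $n\lambda(t)$, and patience distribution $F$. Initially the queue is empty, so $\omega_0=0$, and $\lfloor nZ(0)\rfloor$ customers are in service with i.i.d.\ residual times distributed as $\cZ_0/Z(0)$. The $i$th customer to enter service after time zero does so at a time $s_i$. Its service time $S_i$ is obtained by applying $G_{s_i}^{-1}$ to the $i$th term of an i.i.d.\ uniform sequence. All these primitives are independent.

Let $E^n,A^n,D^n,L^n$ count arrivals, entries into service, completions and abandonments. Let $X^n,Q^n,Z^n$ be the numbers in the system, in the queue and in service. All seven processes are divided by $n$. Weak convergence refers to the Skorokhod topology on $[0,T]$.

\begin{theorem}[Deterministic and random limits]
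\label{thm:coin}
Consider the systems just described.
\begin{enumerate}
\item[(a)] Under the uniqueness conditions of Theorem~\ref{thm:unique}, $\|X^n-X\|_T\to0$ in probability, where $X$ is the fluid solution.
\item[(b)] Under the conditions of Theorem~\ref{thm:two}, in either case (i) or (ii), the example can be chosen so that $X^n$ converges weakly to a process that equals $X_-$ with probability $1/2$ and $X_+$ with probability $1/2$.
\end{enumerate}
\end{theorem}

Part (a) is immediate from the next proposition, whose proof uses standard compensator arguments (compare \cite{KaspiRamanan,KangRamanan}). Intensities are taken with respect to the history of the system and are divided by $n$.

\begin{proposition}
\label{pro:tight}
Under Assumption~\ref{as:basic}, the sequence $X^n$ is tight, and every weak limit point is almost surely a fluid solution.
\end{proposition}

\begin{proof}
Put $W^n=E^n-L^n$ and $K^n=1-Z^n(0)+D^n$. Then $X^n=1+W^n-K^n$ and $A^n=W^n\wedge K^n$. We show that, in probability,
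\begin{equation}
\label{eq:approx}
  \|K^n-K_0-\cG A^n\|_T\to0,\qquad\Big\|W^n-\int_0^\cdot H_s(Q^n(s))ds\Big\|_T\to0 .
\end{equation}

Fix $t$. The terms $1\{s_i\le t\}[1\{S_i\le t-s_i\}-G_{s_i}(t-s_i)]$ are martingale differences in $i$. Their sum divided by $n$ has variance at most $E(t)/n$. Together with the law of large numbers for the initial customers, this proves the first convergence at each $t$. It is uniform because $K^n$ is monotone and the functions $K_0+\cG A^n$ are equicontinuous on the events $\{E^n(T)\le E(T)+1\}$.

The intensity $l^n(t)$ of $L^n$ is $n^{-1}$ times the sum of the hazard rate $f/F^c$ over the ages of the waiting customers. Fix $t$. For $x\le t$, consider the arrivals in $[t-x,t]$ whose patience extends beyond $t$, whether or not they have been served. Let $nF^n_{d,t}(x)$ be their number and $nF^n_t(x)$ the sum of their hazard rates at $t$. Each of $F^n_{d,t}$ and $F^n_t$ is an average of $n$ i.i.d.\ monotone processes, with continuous mean $F_{d,t}$ or $F_t$. Its uniform distance from that mean therefore tends to zero in $L^1$.

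By FCFS, $Q^n(t)=F^n_{d,t}(x)$ and $l^n(t)=F^n_t(x)$ for the same random $x$. Since $H_t$ is bounded and uniformly continuous,
\[
  \E\,|l^n(t)-\lambda(t)+H_t(Q^n(t))|\to0 .
\]
This expectation is at most $2L_FE(T)$, so its integral over $[0,T]$ also tends to zero. The martingales $E^n-E$ and $L^n-\int_0^\cdot l^n$ have variance at most $E(T)/n$. Doob's inequality completes the proof of \eqref{eq:approx}.

By \eqref{eq:H}, the integrals in \eqref{eq:approx} are equicontinuous too. Hence $(W^n,K^n)$ is tight with continuous limit points. Along a Skorokhod representation the convergence is uniform and $dA^n\to dA$ weakly, so the limit satisfies \eqref{eq:W}--\eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coin}(b)]
By Lemma~\ref{lem:reduce}, we may decrease $m$ so that $m(e^{-\ell})\le e^{-\ell+\varphi(\ell)}$, with $\varphi$ increasing and $\varphi(\ell)=o(\ell)$. Build the example of Section~\ref{sec:ineq} from this modulus, and write $\xi=X^n-1$. We show that $\xi$ is asymptotically a centered normal variable just before the oscillations become comparable to the noise, and that it keeps its sign afterwards. Below, $C$ denotes constants independent of $n$, and $O_P,o_P$ denote orders in probability.

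\noindent\textbf{Step 1: Equations for the intensities.}
On $[0,T]$ all service and patience densities are bounded, and all survival functions are at least $1/2$. So the intensity $d^n$ of $D^n$ is bounded, and $0\le l^n\le2L_F\xi^+$. The intensity of $A^n$ is
\[
  a^n=\lambda\,1\{\xi<0\}+d^n\,1\{\xi>0\},
\]
which is also bounded.

The quantity $nd^n(t)$ is the sum of the hazard rates of the customers in service. Each initial customer contributes an independent bounded term with mean $d_0(t)$. If $s_i\le t$, customer $i$ contributes $1\{S_i>t-s_i\}g_{s_i}(t-s_i)/G^c_{s_i}(t-s_i)$, whose conditional mean is $g_{s_i}(t-s_i)$. The centered contributions are bounded martingale differences in $i$. Also, $\int_0^tg_s(t-s)[dA^n(s)-a^n(s)ds]$ has second moment at most $C/n$. Subtracting \eqref{eq:k}, we obtain
\begin{equation}
\label{eq:dn}
  d^n(t)-k(t)=\int_0^tg_s(t-s)\,(a^n-k)(s)ds+R(t),\qquad\E R(t)^2\le C/n .
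\end{equation}
Since $\xi=E^n-D^n-L^n$, we also have
\begin{equation}
\label{eq:xi}
  \xi(t)=\epsilon Y(t)-\int_0^t(d^n-k)ds-\int_0^tl^nds+M(t).
\end{equation}
Here $M$ is a martingale with jumps $\pm1/n$ and $\langle M\rangle_t=n^{-1}\int_0^t(\lambda+d^n+l^n)ds$. In particular, $\E(M(t)-M(s))^2\le C|t-s|/n$.

\noindent\textbf{Step 2: Two nearby times.}
With $\tau$ from Lemma~\ref{lem:profile} and $n$ large, put
\begin{gather*}
  \ell_n=\tfrac12\log n,\qquad\Delta_n=\varphi(2\ell_n)+\sqrt{\ell_n},\\
  t_n=\tau(\ell_n+\Delta_n),\qquad t_n'=\tau(\ell_n-\Delta_n),\qquad\sigma_n^2=2K_*(t_n)/n .
\end{gather*}
Then $t_n\to0$, and $\sigma_n^2$ is comparable to $t_n/n$. Since $\ell\tau(\ell)$ is non-decreasing and $\Delta_n=o(\ell_n)$, we have $t_n'/t_n\to1$ and $t_n\ge\tau(1)/\log n$. Moreover, $y(t_n)=n^{-1/2}e^{-\Delta_n}$ and $y(t_n')=n^{-1/2}e^{\Delta_n}$. Hence
\begin{equation}
\label{eq:scales}
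  \|p\|_{t_n}\le m(y(t_n))\le n^{-1/2},\qquad y(t_n)=o(\sigma_n),\qquad n^{-1/2}=o(y(t_n')).
\end{equation}

\noindent\textbf{Step 3: The sign at time $t_n$.}
Let
\[
  \alpha=\Big\|\int_0^\cdot(a^n-k)ds\Big\|_{t_n},\qquad J(t)=\int_0^{t\wedge t_n}g_s(t-s)\,(a^n-k)(s)ds .
\]
By Assumption~\ref{as:family}(b) and \eqref{eq:scales}, replacing $g_s$ by $g^0$ in $J$ costs at most $Cn^{-1/2}$. Integration by parts then gives $\|J\|_T\le C(\alpha+n^{-1/2})$. From \eqref{eq:dn}, \eqref{eq:xi} and the identity $A^n-D^n=-\xi^-$, respectively,
\begin{align*}
  \int_0^{t_n}|d^n-k|ds&\le Ct_n\alpha+O_P(t_nn^{-1/2}),\\
  \|\xi\|_{t_n}&\le\int_0^{t_n}|d^n-k|ds+2L_Ft_n\|\xi\|_{t_n}+O_P(n^{-1/2}),\\
  \alpha&\le\int_0^{t_n}|d^n-k|ds+\|\xi\|_{t_n}+O_P(n^{-1/2}).
\end{align*}
As $t_n\to0$, it follows that $\alpha$, $\|\xi\|_{t_n}$ and $\|J\|_T$ are $O_P(n^{-1/2})$. Consequently,
\[
  \int_0^{t_n}(|d^n-k|+l^n)ds=O_P(t_nn^{-1/2})=o_P(\sigma_n).
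\]
Thus $\xi(t_n)=M(t_n)+o_P(\sigma_n)$. Since $\sigma_n=o(t_n)$, we also get $\langle M\rangle_{t_n}/\sigma_n^2\to1$ in probability. The jumps of $M/\sigma_n$ have size $1/(n\sigma_n)\to0$. By the martingale central limit theorem, $\xi(t_n)/\sigma_n$ converges weakly to a standard normal variable.

\noindent\textbf{Step 4: The sign persists.}
For $t\in[t_n,T]$, define the non-decreasing functions
\begin{align*}
  B(t)&=\int_{t_n}^t(|J|+|R|)ds+\sup_{t_n\le s\le t}|M(s)-M(t_n)|+y(t_n)+t_nn^{-1/2},\\
  v(t)&=|\xi(t_n)|+\epsilon y(t).
\end{align*}
Doob's inequality and $t_n'-t_n=o(t_n)$ give $B(t_n')=o_P(\sigma_n)$. Also $B(T)=O_P(n^{-1/2})$. By Step~3 and \eqref{eq:scales},
\begin{equation}
\label{eq:Bv}
  \sup_{t_n\le t\le T}\frac{B(t)}{v(t)}\le\frac{B(t_n')}{|\xi(t_n)|}+\frac{B(T)}{\epsilon y(t_n')}\to0\quad\text{in probability.}
\end{equation}
Let $\nu$ be the first zero of $\xi$ in $[t_n,T]$, or $T$ if there is none. As $n\xi$ is integer-valued with unit jumps, its sign is constant on $[t_n,\nu)$. Let $t\in[t_n,\nu]$.

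\emph{Case 1: $\xi(t_n)>0$.} Here $a^n=d^n$ on $[t_n,\nu)$. By \eqref{eq:dn} and \eqref{eq:T},
\[
  \int_{t_n}^t|d^n-k|ds\le B(t)+\frac16\int_{t_n}^t|d^n-k|ds .
\]
So \eqref{eq:xi} gives
\[
  \Big|\xi(t)-\xi(t_n)-\epsilon Y(t)+\int_{t_n}^tl^nds\Big|\le CB(t).
\]
Note that $v\le\xi(t_n)+\epsilon Y\le3v$. On the event that $CB\le v/4$ throughout $[t_n,T]$, we get $\xi\le4v$ on $[t_n,\nu]$. Then $\int_{t_n}^tl^n\le8L_FTv(t)\le v(t)/2$, and therefore $\xi(t)\ge v(t)/4>0$.

\emph{Case 2: $\xi(t_n)<0$.} Here $a^n-k=\epsilon Y'$ and $l^n=0$ on $[t_n,\nu)$. Integrating \eqref{eq:dn} gives
\[
  \int_{t_n}^t(d^n-k)ds=\int_{t_n}^t(J+R)ds+\epsilon\,\cG Y(t)-\epsilon\int_0^{t_n}G_s(t-s)dY(s).
\]
The last integral is at most $C(t_nn^{-1/2}+y(t_n))$ in absolute value: replace $G_s$ by $G^0$ using \eqref{eq:scales}, and integrate by parts. By \eqref{eq:xi} and \eqref{eq:Y},
\[
  \xi(t)\le\xi(t_n)+\epsilon\big(Y(t)-\cG Y(t)\big)+CB(t)\le-v(t)+CB(t).
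\]

In both cases, \eqref{eq:Bv} shows that $\xi(\nu)\ne0$ outside an event of vanishing probability. So each of the events $\{\xi>0\text{ on }[t_n,T]\}$ and $\{\xi<0\text{ on }[t_n,T]\}$ has probability tending to $1/2$.

Finally, $\|\xi\|_{t_n}\to0$ in probability. Any weak limit point $X$ thus satisfies $X\ge1$ on $[0,T]$ with probability at least $1/2$, and $X\le1$ on $[0,T]$ with probability at least $1/2$. By Proposition~\ref{pro:tight} and the last paragraph of Section~\ref{sec:ineq}, it equals $X_+$ on the first event and $X_-$ on the second. This identifies the limit.
\end{proof}

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}
\label{lem:Phi}
Let $K$ be continuous and non-decreasing with $K(0)=1-Z(0)$. Then \eqref{eq:W} has a unique solution $W$. The function $\Phi(K)=W\wedge K$ is non-decreasing, starts at zero, and is at most $Q(0)+E(T)$. For two such inputs, $\|\Phi(K)-\Phi(\tilde K)\|_t\le\|K-\tilde K\|_t$.
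\end{lemma}

\begin{proof}
The integrand in \eqref{eq:W} is measurable in $s$, continuous in $W(s)$, and has an integrable bound by \eqref{eq:H}. Carath\'eodory's existence theorem gives a solution on $[0,T]$.

Let $W,\tilde W$ be solutions for $K,\tilde K$, and let $\delta=\|K-\tilde K\|_t$. At times in $[0,t]$ where $W-\tilde W>\delta$, we have $W-K>\tilde W-\tilde K$. Since $H_s$ is non-increasing, $(W-\tilde W)'\le0$ at almost all such times. Hence $W-\tilde W\le\delta$ on $[0,t]$. By symmetry, $\|W-\tilde W\|_t\le\delta$, which proves uniqueness and the last claim.

Write $A=\Phi(K)$. Then $A(0)=Q(0)\wedge(1-Z(0))=0$ and $A\le W\le Q(0)+E$. Let $s<t$. If $W(t)\ge K(t)$, then $A(t)=K(t)\ge K(s)\ge A(s)$. Otherwise, let $r$ be the last time in $[s,t]$ with $W(r)\ge K(r)$, or $r=s$ if there is none. We have $A(r)\ge A(s)$ by the previous case. On $(r,t)$, $W'=\lambda\ge0$ almost everywhere, so $A(t)=W(t)\ge W(r)\ge A(r)$.
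\end{proof}

\begin{lemma}
\label{lem:profile}
Suppose $I(m,\Gamma)<\infty$. There is a strictly decreasing $C^1$ function $\tau$ on $(0,\infty)$, with $\tau(\infty)=0$ and $\ell\tau(\ell)$ non-decreasing, such that the function defined by $y(\tau(\ell))=e^{-\ell}$ and $y(0)=0$ satisfies \eqref{eq:profile} for all small $t>0$.
\end{lemma}

\begin{proof}
The function $w(r)=1/z(e^{-r/2})$ is continuous, positive and non-increasing, and $\int_0^\infty w=2I(m,\Gamma)$. Put
\[
  \tau(\ell)=256\int_0^\infty\min\{1,r/\ell\}\,w(r)dr .
\]
Then $\ell\tau(\ell)$ is non-decreasing, and $\tau(\infty)=0$ by dominated convergence. Also $-\tau'(\ell)=256\,\ell^{-2}\int_0^\ell rw(r)dr\ge128\,w(\ell)$. Therefore
\begin{equation}
\label{eq:growth}
  0<y'\le y\,z(\sqrt y)/128,
\end{equation}
and the right-hand side is at most $1/128$ by \eqref{eq:scaling}.

Fix a small $t>0$. Let $\eta=y(t)$ and $\zeta=z(\eta)/128$, and define $x_*\in(0,t)$ by $y(t-x_*)=\eta^2$. On $[t-x_*,t]$ we have $\sqrt y\ge\eta$, so \eqref{eq:growth} gives $y'\le\zeta y$. Thus $y(t-x)\ge\eta e^{-\zeta x}$ for $0\le x\le x_*$, and in particular $e^{-\zeta x_*}\le\eta$. Since $m(h)/h$ is non-increasing, $m(y(t-x))\ge m(\eta)e^{-\zeta x}$ for these $x$. Hence
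\[
  \int_0^t\Gamma(x)\,m(y(t-x))dx\ge m(\eta)\Big(\hat\Gamma(\zeta)-\frac\eta\zeta\Big)
  \ge128\,\eta\Big(1-\frac{m(\eta)}{z(\eta)}\Big),
\]
where the last step uses \eqref{eq:test} and \eqref{eq:scaling}. As $z(\eta)\ge z(1)$ and $m(\eta)\to0$, this is at least $64\eta$ for small $t$.
\end{proof}

\begin{lemma}
\label{lem:reduce}
Suppose $I(m,\Gamma)<\infty$. There are an increasing function $\varphi\ge0$ with $\varphi(\ell)=o(\ell)$ as $\ell\to\infty$, and a modulus $\tilde m\le m$, such that $I(\tilde m,\Gamma)<\infty$ and $\tilde m(e^{-\ell})\le e^{-\ell+\varphi(\ell)}$ for $\ell\ge0$.
\end{lemma}

\begin{proof}
Define the increasing function $\zeta$ by $\hat\Gamma(\zeta(r))=e^{-r}$. Since $m\le1$, we have $z(e^{-r})\le\zeta(r)$, and so $\int_0^\infty dr/\zeta(r)\le I(m,\Gamma)$. Choose a continuous $\varrho\ge1$ increasing to infinity with $\int_0^\infty\varrho(r)dr/\zeta(r)<\infty$. Let $\varphi$ be the inverse of $r\mapsto\int_0^r\varrho$. Then $\varphi(0)=0$, $0<\varphi'\le1$ and $\varphi(\ell)=o(\ell)$.

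Consequently $m_0(e^{-\ell})=e^{-\ell+\varphi(\ell)}$, with $m_0=1$ on $[1,\infty)$, defines a modulus, and
\[
  I(m_0,\Gamma)=\int_0^\infty\frac{d\ell}{\zeta(\varphi(\ell))}=\int_0^\infty\frac{\varrho(r)}{\zeta(r)}dr<\infty .
\]
Take $\tilde m=m\wedge m_0$. Its root in \eqref{eq:test} is the smaller of the two roots, so $I(\tilde m,\Gamma)\le I(m,\Gamma)+I(m_0,\Gamma)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BaficoBaldi} R. Bafico and P. Baldi. Small random perturbations of Peano phenomena. \emph{Stochastics} 6 (1982), 279--292.
\bibitem{Biswas} A. Biswas. Fluid limits of many-server queues with state dependent service rates. arXiv:1206.5704, 2012.
\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo. Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps. \emph{Ann. Scuola Norm. Sup. Pisa} 6 (1979), 511--559.
\bibitem{Foss} S. Foss and A. Kovalevskii. A stability criterion via fluid limits and its application to a polling system. \emph{Queueing Syst.} 32 (1999), 131--168.
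\bibitem{Gripenberg} G. Gripenberg. Unique solutions of some Volterra integral equations. \emph{Math. Scand.} 48 (1981), 59--67.
\bibitem{Kang} W. Kang. Existence and uniqueness of a fluid model for many-server queues with abandonment. \emph{Oper. Res. Lett.} 42 (2014), 478--483.
\bibitem{KangPang} W. Kang and G. Pang. Equivalence of fluid models for $G_t/GI/N+GI$ queues. arXiv:1502.00346, 2015.
\bibitem{KangRamanan} W. Kang and K. Ramanan. Fluid limits of many-server queues with reneging. \emph{Ann. Appl. Probab.} 20 (2010), 2204--2260.
\bibitem{KaspiRamanan} H. Kaspi and K. Ramanan. Law of large numbers limits for many-server queues. \emph{Ann. Appl. Probab.} 21 (2011), 33--114.
\bibitem{LiuWhitt2011} Y. Liu and W. Whitt. A network of time-varying many-server fluid queues with customer abandonment. \emph{Oper. Res.} 59 (2011), 835--846.
\bibitem{LiuWhitt2012} Y. Liu and W. Whitt. The $G_t/GI/s_t+GI$ many-server fluid queue. \emph{Queueing Syst.} 71 (2012), 405--444.
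\bibitem{LongZhang} Z. Long and J. Zhang. A note on many-server fluid models with time-varying arrivals. arXiv:1806.00773, 2018.
\bibitem{MMR} A. Mandelbaum, W. A. Massey and M. I. Reiman. Strong approximations for Markovian service networks. \emph{Queueing Syst.} 30 (1998), 149--201.
\bibitem{Myd91} W. Mydlarczyk. The existence of nontrivial solutions of Volterra equations. \emph{Math. Scand.} 68 (1991), 83--88.
\bibitem{Myd96} W. Mydlarczyk. The existence of solutions to a Volterra integral equation. \emph{Ann. Polon. Math.} 64 (1996), 175--182.
\bibitem{Myd01} W. Mydlarczyk. A Volterra inequality with the power type nonlinear kernel. \emph{J. Inequal. Appl.} 6 (2001), 625--631.
\bibitem{PangZhou} G. Pang and Y. Zhou. Two-parameter process limits for an infinite-server queue with arrival dependent service times. \emph{Stochastic Process. Appl.} 127 (2017), 1375--1416.
\bibitem{Puhalskii} A. A. Puhalskii. On the $M_t/M_t/K_t+M_t$ queue in heavy traffic. arXiv:0807.4621, 2008.
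\bibitem{Whitt} W. Whitt. Fluid models for multiserver queues with abandonments. \emph{Oper. Res.} 54 (2006), 37--54.
\bibitem{Zhang} J. Zhang. Fluid models of many-server queues with abandonment. \emph{Queueing Syst.} 73 (2013), 147--193.
\bibitem{Zuniga} A. W. Zu\~niga. Fluid limits of many-server queues with abandonments, general service and continuous patience time distributions. \emph{Stochastic Process. Appl.} 124 (2014), 1436--1468.
\end{thebibliography}

\end{document}
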